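\documentclass[10pt,a4paper]{article}
\usepackage{times,amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{example}{Example}[section]

\newcommand{\C}{\mathbb{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\OO}{\mathcal{O}}
\newcommand{\RR}{\mathcal{R}}
\newcommand{\MM}{\mathcal{M}}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\mi}{{\wedge}}

\begin{document}
\begin{center}
\textbf{\Large Feedback Stabilization over Rings of Entire Functions:\\[2pt]
Failure of the Quillen--Suslin Theorem at Every Fixed Positive Order}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
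\end{center}

\begin{abstract}
Let $0<\rho<\infty$. We prove that all finitely generated projective modules over the ring of entire functions of order at most $\rho$ on $\C^n$ are free if and only if $n=1$. For $n\ge2$ there is an idempotent matrix of order $\rho$ whose image is not even stably free over the entire functions of any order in $[\rho,8\rho/7)$. For $\rho=1$ an example arises from a stabilizable $2\times2$ plant over a ring of two-dimensional finite-time delay systems. This plant has no right- or left-coprime factorization by compactly supported measures or distributions.
\end{abstract}

\section{Introduction}
Vidyasagar, Schneider and Francis asked in~\cite{VSF} whether a stabilizable plant must have coprime factorizations. Anantharam~\cite{An} found a counterexample over a ring of algebraic integers, and Mori~\cite{Mo} found one among finite-time delay systems by forbidding the unit delay. Without that restriction, discrete finite-time delay systems form a polynomial ring. The answer is then affirmative in any number of variables, by the Quillen--Suslin theorem.

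In this paper we study the continuous counterpart, in which delays may be arbitrarily small and stable transfer functions are entire functions of exponential type. In two or more variables, we obtain a stabilizable plant with no right- or left-coprime factorization by entire functions of order less than $8/7$. We also show that for every $\rho>0$ the Quillen--Suslin theorem fails for the entire functions of order at most $\rho$ on $\C^n$, $n\ge2$. In geometric terms, the Oka--Grauert principle does not preserve the order of growth, even on $\C^2$ and even after trivial bundles are added. The order is preserved in one variable and in rank one, so our examples have the smallest possible dimension and rank.

The main step is a theorem on polynomial matrices of a fixed size $(\mu+1)\times\mu$ and of degree $k$. Such a matrix may drop rank at about $k^2$ points of a bidisc. We show that, for large $k$, one cannot in general prescribe $k^{7/4+\varepsilon}$ such points without creating additional ones in a larger bidisc.

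\section{Preliminaries}\label{S:pre}
Let $\RR$ be an integral domain, regarded as the ring of stable transfer functions. A \emph{plant} is a matrix $P$ over its field of fractions. A controller $K$ \emph{stabilizes} $P$ if $\det(I+KP)\ne0$ and
\begin{equation}\label{E:E}
E=\begin{bmatrix}I\\P\end{bmatrix}(I+KP)^{-1}\begin{bmatrix}I&K\end{bmatrix}
\end{equation}
is a matrix over $\RR$. A \emph{right-coprime factorization} is a representation $P=ND^{-1}$ with $\left[\begin{smallmatrix}D\\N\end{smallmatrix}\right]$ a left invertible matrix over $\RR$. Left-coprime factorizations are defined by transposition.

The matrix $E$ is idempotent, and its image is the graph $G(P)$, the module of pairs $(x,y)$ of vectors over $\RR$ with $y=Px$. A stabilizable plant therefore has a right-coprime factorization if and only if $G(P)$ is free. If $P=\tilde D^{-1}\tilde N$ is a left-coprime factorization, then $G(P)$ is the kernel of the split surjection $[\,-\tilde N\ \ \tilde D\,]$, so it is stably free. Adding zero rows and columns to $P$ adds a free summand to $G(P)$. The image of an idempotent $E$ is stably free if and only if there are $\nu\ge0$ and matrices $U,V$ over $\RR$ with
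\begin{equation}\label{E:frame}
UV=E\oplus I_\nu,\qquad VU=I .
\end{equation}

For $0<\rho<\infty$, let $\OO_\rho=\OO_\rho(\C^n)$ be the ring of entire functions that are $O(\exp|s|^{\rho+\varepsilon})$ for every $\varepsilon>0$. Our model of finite-time delay systems is the ring $\A\subset\OO_1$ of all sums
\[
f(s)=\sum_h c_h\exp(-h\cdot s),\qquad c_h\in\R,\qquad \|f\|:=\sum_h|c_h|<\infty,
\]
in which the delays $h$ range over a bounded subset of $\Q_{\ge0}^n$. A matrix of fractions over $\A$ is \emph{causal} if its denominators can be chosen with $c_0\ne0$.

We use the classical theorems of B\'ezout, Bloch, Montel, Sard and Schottky, together with the following three results.
\begin{itemize}
\item[(A)] (Lelong and Stoll; see \cite[Ch.~3]{LG}.) An effective divisor contained in the divisor of a nonzero element of $\OO_\rho$ is the divisor of an element of $\OO_\rho$. An entire quotient of two elements of $\OO_\rho$ lies in $\OO_\rho$.
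\item[(B)] (H\"ormander~\cite{Ho}.) Let $p(r)\ge\log(2+r)$ be continuous, nondecreasing and convex in $\log r$, with $p(r+1)=O(p(r))$. Let $A_p$ be the ring of entire $f$ with $\log|f(s)|\le Cp(|s|)$ for some $C$. If $f_1,\dots,f_l\in A_p$ satisfy $\sum|f_j(s)|\ge\exp(-Cp(|s|))$ for some $C$, then they generate $A_p$.
\item[(C)] (Lelong; see \cite[Ch.~2]{LG}.) Let $F$ be an analytic set of pure dimension $p$ in a ball of radius $r$ in $\C^l$, passing through the centre. Then $\int_F(\frac i2\sum d\zeta_j\wedge d\bar\zeta_j)^p\ge(\pi r^2)^p$.
\end{itemize}
We write $\Delta_r=\{(x,y)\in\C^2:|x|<r,\ |y|<r\}$. The letters $c,C$ denote positive constants whose values may change.

\section{Earlier Results and Main Theorems}
\subsection{Earlier Results}
The relation between stabilizability and projective modules was developed by Sule~\cite{Su}, Mori and Abe~\cite{MA}, and Quadrat~\cite{Qa}. Mori~\cite{Mo} traced the examples mentioned above to an identity $ab=a'b'$ with $a,b$ coprime, and asked over which rings all stabilizable plants have doubly coprime factorizations.

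Finitely generated projective modules are free over polynomial rings over a field~\cite{Qu,Sus}, and over the ring of all entire functions on $\C^n$~\cite{Gra}. For Stein algebras and commutative complex Banach algebras the question is a topological one; see~\cite{BS}. Rings defined by growth conditions fall outside these results. For them, coprimeness is described by (B), which is applied to compactly supported distributions in~\cite{MS}.

An Oka principle with growth conditions was proposed by Griffiths~\cite{Gri} and developed by Cornalba and Griffiths~\cite{CG}; see also~\cite{Ma}. That theory concerns finite order and does not prescribe its value. For divisors, (A) preserves the value as well. We know of no earlier example of an idempotent matrix on $\C^n$ for which the value must increase.

\subsection{Main Theorems}
\begin{theorem}\label{T:delay}
Let $n\ge2$. There is a causal $2\times2$ plant $P$, stabilized over $\A$ by a causal controller, whose graph is not stably free over $\OO_\sigma$ for any $1\le\sigma<8/7$. Hence neither $P$ nor any extension of $P$ by zero rows and columns has a right- or left-coprime factorization over these rings.
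\end{theorem}

\begin{theorem}\label{T:order}
Let $n\ge2$ and $0<\rho<\infty$. There is a $2\times2$ plant, stabilizable over $\OO_\rho$, whose graph is not stably free over $\OO_\sigma$ for any $\rho\le\sigma<8\rho/7$. Its $4\times4$ idempotent \eqref{E:E} can be chosen with $\log\|E(s)\|=O(1+|s|^\rho)$.
\end{theorem}

\begin{example}
The plant of Theorem~\ref{T:delay} is stabilizable and has no right- or left-coprime factorization over every ring $\RR$ with $\A\subset\RR\subset\OO_1$. By the Laplace transform, these rings include the convolution rings of compactly supported measures and of compactly supported distributions, real or complex, on $\R_{\ge0}^n$ or on $\R^n$, for $n\ge2$.
\end{example}

Both theorems are proved in Section~\ref{S:constr}. The next proposition shows that two variables, two inputs and two outputs are all needed.

\begin{proposition}\label{P:pos}
The image of an idempotent matrix $E$ over $\OO_\rho(\C^n)$ is free if $E$ has rank one or if $n=1$.
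\end{proposition}
\begin{proof}
Suppose that $E$ has rank one. Line bundles on $\C^n$ are trivial, so $E=UV$ with an entire column $U$ and an entire row $V$, and $VU=1$. Choose an entry $E_{ij}=U_iV_j\ne0$. By (A), we may rescale $U$ and $V$ by a zero-free function so that $U_i\in\OO_\rho$. Then all $V_l=E_{il}/U_i$ and all $U_l=E_{lj}/V_j$ lie in $\OO_\rho$.

Now let $n=1$ and let the rank be at least two. Put
\[
\psi(r)=\log(2+r)+\log\max_{|s|\le r}\|E(s)\|,\qquad p(r)=\sum_{j\ge0}2^{-j(\rho+1)}\psi(2^jr).
\]
Since $p(2r)\le2^{\rho+1}p(r)$, the weight $p$ is as in (B). The matrix $E$ is over $A_p\subset\OO_\rho$. At least two singular values of $E(s)$ are at least $1$. For a standard complex Gaussian vector $\xi$, the event $|E(s)\xi|<2\delta$ therefore has probability at most $C\delta^4$.

Let $\delta_j=\exp(-Lp(j))$ with $L$ large, and take a $\delta_j^{3/2}$-net of the disc $|s|\le j$ with at most $Cj^2\delta_j^{-3}$ points. As $\sum j^2\delta_j<\infty$, the Borel--Cantelli lemma gives a $\xi$ with $|E\xi|\ge2\delta_j$ on the $j$th net for all large $j$. Cauchy's estimate gives $\|E'\|\le\exp(Cp(j))$ on the disc, so $|E\xi|\ge\delta_j$ on the whole disc for large $j$. By (B) there is a row $\eta$ over $A_p$ with $\eta E\xi=1$. The image of $E$ is then the direct sum of $\OO_\rho E\xi$ and the image of the idempotent $E-E\xi\eta E$. Induction on the rank completes the proof.
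\end{proof}

Thus, over $\OO_\rho$, a stabilizable plant with one input has a right-coprime factorization, and one with one output has a left-coprime factorization. Together with Theorem~\ref{T:order}, the proposition settles Mori's question for these rings.

\begin{corollary}
For $0<\rho<\infty$ the following are equivalent:
\begin{itemize}
\item[(i)] Every stabilizable plant over $\OO_\rho(\C^n)$ has right- and left-coprime factorizations.
\item[(ii)] Every finitely generated projective $\OO_\rho(\C^n)$-module is free.
\item[(iii)] $n=1$.
\end{itemize}
\end{corollary}

\begin{example}
Finite \emph{type} can be lost for a much simpler reason. Over the ring of entire functions of exponential type in one variable, let $a=\sin^2\pi s$, $b=\cos^2\pi s$ and
\[
a'=\frac{\pi^2}{\Gamma(1-s)^2\Gamma(\frac12+s)^2},\qquad b'=\frac{\pi^2}{\Gamma(s)^2\Gamma(\frac12-s)^2}.
\]
Then $ab=a'b'$ and $a+b=1$, as in~\cite{Mo}, and $b'/b$ stabilizes $a'/b$. The numerator of a coprime factorization would vanish exactly at the positive integers, which Lindel\"of's theorem forbids. This obstruction disappears over $\OO_1$, by Proposition~\ref{P:pos}. The obstruction in Theorem~\ref{T:delay} does not.
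\end{example}

\section{Zeros of Polynomial Matrices in a Bidisc}
For a holomorphic $(\mu+1)\times\mu$ matrix $M$ in the variables $z=(x,y)$, let $\mi M$ be the vector of its maximal minors, and let $Z(M)$ be the zero set of $\mi M$. A point of $Z(M)$ is \emph{simple} if the derivative of $\mi M$ is injective there. At such a point $M$ has rank $\mu-1$, and elimination reduces $\mi M=0$ to two equations with nonzero Jacobian. A simple point therefore persists, is locally unique, and moves holomorphically when $M$ is perturbed.

In this section the constants depend only on $\mu$.

\begin{theorem}\label{T:vol}
Let $\mu\ge1$, $k\ge2$ and $N\ge N_0\ge1$. Let $G$ be the set of tuples $(z_1,\dots,z_N)$ of distinct points of $\Delta_4$, with $z_1,\dots,z_{N_0}\in\Delta_{1/2}$, for which some $(\mu+1)\times\mu$ polynomial matrix $M$ of degree at most $k$ has the following properties:
\begin{itemize}
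\item[(i)] Each $z_j$ is a simple point of $Z(M)$.
\item[(ii)] The set $Z(M)$ has no other point in $\overline\Delta_3$.
\end{itemize}
Then the Lebesgue measure of $G\subset\C^{2N}$ satisfies
\[
\vol G\le\exp\bigl(Ck^2\log k-cN_0^2k^{-3/2}\bigr).
\]
\end{theorem}

The idea of summing a holomorphic two-form over a moving zero-cycle is Mumford's~\cite{Mu}. On a projective surface this sum vanishes along rationally equivalent cycles. In a bidisc it equals a boundary term, and we shall show that this term is very close to a form of small rank.

\subsection{Generic Matrices and a Hermitian Form}
Let $\MM=\C^D$ be the space of all $(\mu+1)\times\mu$ polynomial matrices of degree at most $k$, so that $D\le Ck^2$. We first reduce to pairs of equations, using Gaeta's linkage construction (see~\cite{PS}).

Put $M_\mu=M$. Given the $(j+1)\times j$ matrix $M_j$, let $M_{j-1}$ be the transpose of its first $j-1$ rows. Let $f_j,g_j$ be the two maximal minors of $M_j$ containing these rows. Put $Z(M_0)=\emptyset$. There is a nonempty Zariski open set $\MM^\circ\subset\MM$ on which the following hold for $1\le j\le\mu$:
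\begin{itemize}
\item[(a)] The monomials $x^{jk}$ and $y^{jk}$ occur in $f_j$, and $df_j\ne0$ on $\{f_j=0\}$.
\item[(b)] The common zeros of $f_j,g_j$ are nondegenerate and form the disjoint union of $Z(M_j)$ and $Z(M_{j-1})$.
\end{itemize}
Indeed, in the space of constant $(j+1)\times j$ matrices, the set $\{f_j=g_j=0\}$ is the union of the two rank loci. These are distinct irreducible varieties of codimension two, except that the second is empty for $j=1$. We have $df_j\wedge dg_j\neq0$ at a point of each: take the matrices with rows $\mathbf e_1,\dots,\mathbf e_{j-1},0,0$ and with rows $\mathbf e_1,\dots,\mathbf e_{j-2},0,\mathbf e_{j-1},\mathbf e_j$. The set where $df_j=0$ is empty or has codimension four. Since $M\mapsto M_j(z)$ is linear and surjective for each $z$, a general $M_j$ avoids a given subvariety of codimension at least three and is transversal to a given smooth subvariety. This gives (a) and (b), the condition on monomials being clearly generic.

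After shrinking $\MM^\circ$, we may assume that the number $N_1\le(\mu k)^2$ of points of $Z(M)$ is constant on it.

Next we define a Hermitian form on $\MM$. We identify $|d\zeta|^2$ with $\frac i2d\zeta\wedge d\bar\zeta$. An \emph{algebraic function} $\varphi$ will mean a choice of four polynomials $q_1,\dots,q_4$ in $(M,z)$ of degree at most $4\mu k$. Its \emph{branches} at $M$ are the germs of $q_3/q_4$ along those solutions $z(M)$ of $q_1=q_2=0$ at which $q_4$ and $\partial(q_1,q_2)/\partial(x,y)$ do not vanish. Put
\[
\kappa_\varphi=\sum_{\text{branches}}\frac{|d\varphi|^2}{(1+|\varphi|^2)^2}.
\]
For any $D$ algebraic functions we have
\begin{equation}\label{E:bezout}
\int_\MM\kappa_{\varphi_1}\wedge\dots\wedge\kappa_{\varphi_D}\le\pi^D(4\mu k)^{3D}.
\end{equation}
To see this, note that the left side is the integral, over $(\PP^1)^D$, of the number of regular preimages under $(\varphi_1,\dots,\varphi_D)$, counted over all choices of branches. These preimages are isolated solutions of $3D$ equations of degree at most $4\mu k$ in the unknowns $(M,z^{(1)},\dots,z^{(D)})$. B\'ezout's theorem bounds their number, and $(\PP^1)^D$ has volume $\pi^D$.

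We use the following algebraic functions:
\begin{itemize}
\item[(1)] the $D$ coefficients of $M$;
\item[(2)] the coordinates $x$ and $y$ on $\{f_\mu=g_\mu=0\}$;
\item[(3)] for $(f,g)=(f_j,g_j)$ and $|x_0|<3$, the functions $y$ and $h=(g_xf_y-g_yf_x)/(gf_y)$ on $\{f=0,\ x=x_0\}$;
\item[(4)] the functions in (3) with the roles of $x$ and $y$ interchanged.
\end{itemize}
Here $h$ is the derivative of $\log g$ with respect to $x$ along the curve $f=0$. Let $\kappa$ be the sum of the corresponding forms $\kappa_\varphi$, those in (3) and (4) being integrated over the parameter with respect to area. The total weight in this sum is at most $Ck^2$. Multilinearity and \eqref{E:bezout} give
\begin{equation}\label{E:total}
\int_\MM\kappa^D\le\exp(Ck^2\log k).
\end{equation}
The part $\kappa_1$ coming from (1) is positive definite, and $\int\kappa\wedge\kappa_1^{D-1}<\infty$ for the same reason. Hence $\kappa$ is finite and positive definite almost everywhere. We write $|\xi|$ for the $\kappa$-length of a tangent vector $\xi$, and $\dot\varphi_\xi$ for the derivative of a quantity $\varphi$ with respect to $M$ in the direction $\xi$.

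\subsection{The Boundary Term and the Volume Estimate}
To prove Theorem~\ref{T:vol}, we need the following proposition.

\begin{proposition}\label{P:rank}
Let $M\in\MM^\circ$ be a point at which $\kappa$ is finite. There is a bidisc $W=\{|x|<r_1,\ |y|<r_2\}$, with $1<r_1,r_2<2$, such that the form
\[
\Omega(\xi,\eta)=\sum_{z\in Z(M)\cap W}(dx\wedge dy)(\dot z_\xi,\dot z_\eta)
\]
has the following property. For each integer $t\ge1$ there is a complex subspace of codimension at most $Ck^{3/2}t$ on which
\[
|\Omega(\xi,\eta)|\le k^C2^{-t}|\xi||\eta|.
\]
\end{proposition}
\begin{proof}
By (b), $\Omega$ is the alternating sum of the analogous forms for the sets $\{f_j=g_j=0\}$. It suffices to treat each pair $(f,g)=(f_j,g_j)$, provided that we choose the same $W$ for all $j$. Let $\Gamma$ be the smooth curve $f=0$.

\emph{Step 1: the residue formula.} The form $dx/f_y=-dy/f_x$ is holomorphic and zero-free on $\Gamma$. Put
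\[
\alpha=(\dot f_\eta\dot g_\xi-\dot f_\xi\dot g_\eta)\frac{dx}{gf_y}.
\]
Near a common zero $z$ we have $dx/f_y=-dg/(f_xg_y-f_yg_x)$ on $\Gamma$. Differentiating $f=g=0$ with respect to $M$ shows that the residue of $\alpha$ at $z$ is $(dx\wedge dy)(\dot z_\xi,\dot z_\eta)$. The sum to be estimated is therefore $\frac1{2\pi i}\int_{\partial(\Gamma\cap W)}\alpha$.

On a local branch $y=y(x)$ of $\Gamma$, let $\ell(x)=\log g(x,y(x))$. Then $\dot y=-\dot f/f_y$ and $\dot\ell=(\dot g+g_y\dot y)/g$, so
\begin{equation}\label{E:alpha}
\alpha=(\dot y_\xi\dot\ell_\eta-\dot y_\eta\dot\ell_\xi)\,dx,\qquad \frac{d\dot\ell}{dx}=\dot h .
\end{equation}

\emph{Step 2: the choice of $W$.} By (a), the projection $x:\Gamma\to\C$ is proper of degree at most $\mu k$. Let $\Sigma\subset\Gamma$ consist of its ramification points, the zeros of $g$, and the points with $y\in\{3,4\}$. Let $m_q$ be the local degree of the projection at $q$. Since $f_y$ vanishes on $\Gamma$ to order $m_q-1$ at $q$, B\'ezout's theorem gives $\sum_{q\in\Sigma}m_q\le Ck^2$.

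For $p\in\Gamma\setminus\Sigma$, let $\delta(p)$ be the largest radius not exceeding $k^{-1/2}$ for which the branch through $p$ extends over the open disc of that radius about $x(p)$ and avoids $\Sigma$. If $p'$ lies on this branch and $|x(p')-x(p)|\le\delta(p)/4$, then $\delta(p')\le\frac54\delta(p)$; otherwise the disc at $p$ could be enlarged.

If $\delta(p)<k^{-1/2}$, the branch reaches some $q\in\Sigma$ on the boundary of its disc. Then $\delta(p)=|x(p)-x(q)|$, and $p$ is the endpoint of a lift of the segment $[x(q),x(p)]$ that starts at $q$ and afterwards avoids $\Sigma$. There are at most $m_q$ such lifts. Hence, for $x\notin x(\Sigma)$,
\[
\sum_{x(p)=x}\frac1{\delta(p)}\le\mu k^{3/2}+\sum_{q\in\Sigma,\ |x-x(q)|<k^{-1/2}}\frac{m_q}{|x-x(q)|}.
\]
The area integral of the right side over $1<|x|<2$ is at most $Ck^{3/2}+Ck^2k^{-1/2}$. Consequently, all $r_1$ in a subset of $(1,2)$ of measure at least $1/2$ satisfy, for all $j$,
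\begin{equation}\label{E:whitney}
\int_{\Gamma\cap\{|x|=r_1\}}\frac{|dx|}{\delta}\le Ck^{3/2},\qquad
\min_{q\in\Sigma}\bigl||x(q)|-r_1\bigr|\ge ck^{-2}.
\end{equation}
Fix such an $r_1$. Choose $r_2$ in the same way with $x$ and $y$ interchanged, avoiding the critical values of $|y|$ on the curves $\Gamma\cap\{|x|=r_1\}$. Then $\Gamma\cap W$ has a piecewise smooth boundary containing no zero of $g$. By symmetry it suffices to estimate the integral over the part of this boundary where $|x|=r_1$.

\emph{Step 3: the subspace.} Cut the circle $|x|=r_1$ at one point, and follow each of its lifts to $\Gamma$. Divide the lift into successive arcs so that the arc starting at $p_i$ has $x$-length $\delta_i/4$, where $\delta_i=\delta(p_i)$; the last arc may be shorter. Each full arc contributes at least $1/5$ to the integral in \eqref{E:whitney}. Thus there are at most $Ck^{3/2}$ arcs, and $\delta_i\ge ck^{-2}$. Keep only the arcs that meet $\{|y|\le2\}$. Let $B_i$ be the disc with centre $x_i=x(p_i)$ and radius $\delta_i$, and let $\lambda B_i$ be the concentric disc of radius $\lambda\delta_i$.

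The branch $y(x)$ on $B_i$ omits the values $3$ and $4$, and $|y|\le2$ at a point of $\frac14\overline B_i$. Schottky's theorem gives $|y|\le C$ on $\frac34B_i$. The function $g(x,y(x))$ has no zero in $B_i$, and either is constant or takes each value at most $Ck^2$ times. By Bloch's theorem, $\ell(B_i)$ contains a disc of radius $c\delta_i|h(x)|$ for each $x\in\frac34B_i$. Counting points of this disc that are congruent modulo $2\pi i$, we get $|h|\le Ck^2/\delta_i\le Ck^4$ on $\frac34B_i$.

The terms (3) of $\kappa$ now show that the area integral of $|\dot y_\xi|^2+|\dot h_\xi|^2$ over $\frac34B_i$ is at most $k^C|\xi|^2$. By the mean value inequality,
\[
|\dot y_\xi|+|\dot h_\xi|\le k^C|\xi|\quad\text{on }\tfrac12B_i .
\]
For each arc, require that $\dot\ell_\xi(x_i)=0$ and that $\dot y_\xi$ vanish to order $t$ at $x_i$. These are at most $Ck^{3/2}t$ linear conditions on $\xi$. By \eqref{E:alpha} and Schwarz's lemma they imply
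\[
|\dot\ell_\xi|\le k^C|\xi|,\qquad|\dot y_\xi|\le k^C2^{-t}|\xi|\quad\text{on }\tfrac14\overline B_i .
\]
Inserting these bounds for $\xi$ and $\eta$ in \eqref{E:alpha} and summing over the arcs proves the proposition.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{T:vol}]
We may assume that $\vol G>0$. The tuples $(M,z_1,\dots,z_N)$ occurring in the definition of $G$ form a complex manifold on which $M$ is a local coordinate. Hence $N\le N_1$ and $p:=D-2N\ge0$. By the theorems of Sard and Fubini, almost every point of $G$ is a regular value of the projection from this manifold and arises from some $M\in\MM^\circ$.

Let $\mathcal V$ be the manifold of tuples $(M,z_1,\dots,z_{N_1})$ with $M\in\MM^\circ$ and $Z(M)=\{z_1,\dots,z_{N_1}\}$. It covers $\MM^\circ$ with $N_1!\le\exp(Ck^2\log k)$ sheets, and we pull $\kappa$ back to it. Let $\Phi:\mathcal V\to\C^{2N}$ record the first $N$ points. Let $\mathcal V_1\subset\mathcal V$ be the open set on which
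\[
z_1,\dots,z_{N_0}\in\Delta_1,\qquad z_1,\dots,z_N\in\Delta_5,\qquad z_{N+1},\dots,z_{N_1}\notin\overline\Delta_2 .
\]

We first estimate $J(\Phi)=\det(d\Phi\,d\Phi^*)$ at a point of $\mathcal V_1$ where $\kappa$ is finite. The adjoint is taken with respect to $\kappa$ and the Euclidean metric. The terms (2) of $\kappa$ give $\|d\Phi\|\le C$. The set $Z(M)\cap W$ consists of $N'\ge N_0$ of the first $N$ points. Let $\Phi'$ be the corresponding part of $\Phi$. Fischer's determinant inequality gives $J(\Phi)\le C^NJ(\Phi')$.

The form $\Omega$ is the pullback under $d\Phi'$ of the standard complex symplectic form on $\C^{2N'}$. Therefore $J(\Phi')$ is the product of the $2N'$ largest singular values of $\Omega$, each of which is at most $C$. If the subspace in Proposition~\ref{P:rank} has codimension $q$, then $\Omega$ differs from its compression to that subspace by a form of rank at most $2q$. Thus all but $2q$ of the singular values are at most $k^C2^{-t}$. Take $t=\lfloor cN_0k^{-3/2}\rfloor$ with $c$ so small that $2q\le N_0$. Since $N\le Ck^2$, we obtain
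\begin{equation}\label{E:jac}
J(\Phi)\le C^N(k^C2^{-t})^{N_0}\le\exp\bigl(Ck^2\log k-cN_0^2k^{-3/2}\bigr).
\end{equation}
If $t=0$, this follows directly from $\|d\Phi\|\le C$.

Regard $\mathcal V$ as a locally closed algebraic subset of $(\PP^1)^{D+2N_1}$. Let $\beta$ be the sum of the forms $|d\zeta|^2/(1+|\zeta|^2)^2$ over all coordinates $\zeta$, so that $\beta\le\kappa$. Pointwise, $\Phi^*(d\vol)\wedge\kappa^p/p!=J(\Phi)\,\kappa^D/D!$. Fubini's theorem, \eqref{E:total} and \eqref{E:jac} now give
\begin{equation}\label{E:coarea}
\int_{\C^{2N}}\Bigl(\int_{\Phi^{-1}(\mathbf z)\cap\mathcal V_1}\beta^p\Bigr)\,d\vol(\mathbf z)
\le\exp\bigl(Ck^2\log k-cN_0^2k^{-3/2}\bigr).
\end{equation}

It remains to bound the inner integral from below. For almost every $\mathbf z\in G$, the fibre contains a regular point $v$ of $\Phi$ with $z_{N+1},\dots,z_{N_1}\notin\overline\Delta_3$. Let $F$ be the closure in $(\PP^1)^{D+2N_1}$ of the irreducible component of the fibre through $v$. It has dimension $p$, and $F\setminus\mathcal V$ has smaller dimension. Rotate each factor $\PP^1$ so that $v$ becomes the origin. In the new coordinates, take a Euclidean ball about $v$ whose radius is a small absolute constant. On this ball $\beta$ is at least one quarter of the Euclidean form, and all points of the fibre in the ball lie in $\mathcal V_1$. By (C), the inner integral in \eqref{E:coarea} is at least $c^p\ge\exp(-Ck^2)$. The theorem follows.
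\end{proof}

\section{Construction of Plants and Stabilizing Controllers}\label{S:constr}
It suffices to prove Theorems~\ref{T:delay} and~\ref{T:order} for $n=2$, because further variables can be set to zero in \eqref{E:frame}.

\subsection{A Matrix Form of Mori's Identity}
Call $T=(a,b,e)$ \emph{admissible} if $a=(a_1,a_2)$ and $b=(b_1,b_2)$ satisfy
\[
a_1b_1+a_2b_2=e(1-e).
\]
This is the equation of the affine quadric familiar from the theory of Euler class groups; see~\cite{AF}. Let $\mathcal I(T)$ be the ideal $(a_1,a_2,e)$. When the entries are functions, put $[T]=(|a_1|^2+|a_2|^2+|e|^2)^{1/2}$. Define
\[
B=\begin{bmatrix}a_1&a_2\\-b_2&b_1\end{bmatrix},\quad
B'=\begin{bmatrix}b_1&-a_2\\b_2&a_1\end{bmatrix},\quad
E(T)=\begin{bmatrix}(1-e)I&B'\\B&eI\end{bmatrix}.
\]
Then $BB'=B'B=e(1-e)I$, and $E(T)$ is an idempotent of rank two. If $e\ne1$, the matrix \eqref{E:E} of the pair
\begin{equation}\label{E:plant}
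P=\frac{B}{1-e},\qquad K=\frac{B'}{1-e}
\end{equation}
is $E(T)$. Hence $K$ stabilizes $P$.

\begin{lemma}\label{L:HB}
Let $T$ be admissible and entire, and let entire matrices $U,V$ satisfy \eqref{E:frame} for $E(T)$. Put $\mu=\nu+1$. Then there is an entire $(\mu+1)\times\mu$ matrix $M$ such that, pointwise,
\[
\|M\|\le\|U\|,\qquad\|V\|^{-\mu}[T]\le|\mi M|\le\|U\|^\mu[T].
\]
\end{lemma}
\begin{proof}
Let $M^t$ and $H$ consist of the rows numbered $3,5,6,\dots,\nu+4$ of $U$ and of $E(T)\oplus I_\nu$, respectively. Then $H=M^tV$ and $M^t=HU$. Apart from zeros and signs, the maximal minors of $H$ are $a_1,a_2,e$. Taking $\mu$th exterior powers gives the inequalities.
\end{proof}

\subsection{Finite-Time Delay Systems}
Write $X^{h_1}Y^{h_2}=\exp(-h\cdot s)$. Let $\A_j\subset\A$ be the Banach space of sums with $h_1+h_2\le j$, and let $\Pi\subset\A_2$ be the subspace with $h\in[0,1)^2$. An element has \emph{level} $m$ if all its delays lie in $m^{-1}\Z^2$. It is then a polynomial in
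\[
w=(w_1,w_2)=(X^{1/m},Y^{1/m}).
\]
Let $\Pi_m$ consist of the elements of $\Pi$ of level $m$. Put $a^0=(X^2-1,Y^2-1)$ and $\Lambda=(2\pi i\Z)^2$. Let $\pi_2(f)\in\A_4$ be obtained from $f$ by reducing both components of every delay modulo $2$. The next two lemmas hold with real or with complex coefficients.

\begin{lemma}\label{L:div}
Let $g,g^*\in\A_4$ satisfy $\pi_2(gg^*)=1$. There is a linear map $f\mapsto(\chi,\beta)$ from $\A_8$ to $\A_4\times\A_6^2$, of norm at most $C(1+\|g\|)(1+\|g^*\|)$, such that
\[
f=g\chi+a^0\cdot\beta .
\]
If $f,g,g^*$ have level $m$, then so do $\chi$ and $\beta$. If $\pi_2(f)=0$, then $\chi=0$.
\end{lemma}
\begin{proof}
Dividing each monomial by $X^2-1$ and $Y^2-1$ gives a bounded linear map $f\mapsto\beta_f$ from $\A_8$ to $\A_6^2$ which preserves levels and satisfies $f-\pi_2(f)=a^0\cdot\beta_f$. Take $\chi=\pi_2(g^*f)$. Then $\pi_2(f-g\chi)=0$, so we may take $\beta=\beta_{f-g\chi}$.
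\end{proof}

The next proof is the perturbation argument of Duffin and Eachus~\cite{DE}.

\begin{lemma}\label{L:int}
Choose a point $s_\lambda\in\lambda+\Delta_{1/8}$ for each $\lambda$ in a set of representatives of $\Lambda/m\Lambda$. Then arbitrary values at these $m^2$ points are taken by a unique $f\in\Pi_m\otimes\C$, and $\|f\|\le2m\max_\lambda|f(s_\lambda)|$.
\end{lemma}
\begin{proof}
Let $\|f\|_2$ be the Euclidean norm of the coefficients. It equals the quadratic mean of the values $f(\lambda)$, and partial differentiation does not increase it. By Taylor's formula, the quadratic mean of $f(s_\lambda)-f(\lambda)$ is at most $(\exp(1/4)-1)\|f\|_2\le\frac12\|f\|_2$. Hence $\|f\|\le m\|f\|_2\le2m\max|f(s_\lambda)|$. Since $\Pi_m$ has dimension $m^2$, the lemma follows.
\end{proof}

We now obtain a family of stabilizable plants whose zeros form a perturbed lattice.

\begin{proposition}\label{P:family}
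There is an $\varepsilon_0>0$ with the following property. To each $(u,v)\in\Pi^2$ of norm less than $\varepsilon_0$ one can assign, continuously, an admissible $T(u,v)=(a,b,e)\in\A_2^2\times\A_6^2\times\A_4$ with $a=a^0+(u,v)$ such that:
\begin{itemize}
\item[(i)] The plant and the controller \eqref{E:plant} are causal.
\item[(ii)] If $u,v\in\Pi_m$, then $T(u,v)$ has level $m$.
\item[(iii)] For each $\lambda\in\Lambda$, the map $a$ has exactly one zero $s_\lambda$ in $\lambda+\Delta_{1/8}$, and $s_\lambda\in\lambda+\Delta_{1/16}$.
\item[(iv)] The function $[T(u,v)]$ vanishes on $Z(u,v):=\{s_\lambda\}$, and
\[
[T(u,v)](s)\ge c\min\{1,\dist(s,Z(u,v))\}\qquad(s\in\C^2)
\]
with an absolute constant $c>0$.
\end{itemize}
\end{proposition}
\begin{proof}
Put $e_0=1-(1+X)(1+Y)/4$. Then $\pi_2(e_0(1-e_0))=0$, so Lemma~\ref{L:div} applies with $g=g^*=2e_0-1$. It gives $b^0$ with $a^0\cdot b^0=e_0(1-e_0)$. For $f\in\A_8$, let $(\chi,\beta)$ be given by the same lemma, and put $e=e_0+\chi$ and $b=b^0+\beta$. Admissibility is then equivalent to
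\[
f=-(u,v)\cdot(b^0+\beta)-\chi^2 .
\]
For small $\varepsilon_0$ the right side is a contraction of a small ball in $\A_8$. Its fixed point depends continuously on $(u,v)$ and has norm at most $C\varepsilon_0$. Iteration from $f=0$ gives (ii). The undelayed coefficient of $1-e$ is close to $1/4$, which gives (i).

If $r=\max(|X|,|Y|)\ge2$, then $|a|\ge r^2-1-\varepsilon_0r^2\ge1$. If $r\le2$, then $(a,e)$ differs from $(a^0,e_0)$ by at most $C\varepsilon_0$. The latter is a polynomial map in $(X,Y)$ which vanishes only at $(1,1)$. Hence $[T(u,v)]\ge c$ outside $\Lambda+\Delta_{1/8}$ if $\varepsilon_0$ is small.

On $\lambda+\overline\Delta_{1/8}$, the derivative of $a$ differs from $-2I$ by less than $1$ in norm, and $|a(\lambda)|\le C\varepsilon_0$. The contraction $s\mapsto s+a(s)/2$ therefore gives a zero $s_\lambda$ within $C\varepsilon_0$ of $\lambda$, and $|a(s)|\ge|s-s_\lambda|$ on this bidisc. Finally, $e(s_\lambda)$ is small and belongs to $\{0,1\}$ by admissibility, so it is $0$. This proves (iii) and (iv).
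\end{proof}

Let $Q$ be the bidisc $|w_1-i|<\frac12$, $|w_2-i|<\frac12$. It is disjoint from its complex conjugate. The following proposition is the common step in the proofs of both main theorems.

\begin{proposition}\label{P:local}
Fix $\mu\ge1$, $L\ge1$ and $1\le\sigma<8/7$, and let $m$ be sufficiently large. For every $(u_0,v_0)\in\Pi_m^2$ of norm less than $\varepsilon_0/2$, there is $(u,v)\in\Pi_m^2$ within distance $m^{-2}$ of it such that no holomorphic $(\mu+1)\times\mu$ matrix $M$ on $Q$ satisfies
\begin{equation}\label{E:bounds}
\|M\|\le H,\qquad H^{-1}[T(u,v)]\le|\mi M|\le H\,[T(u,v)]
\end{equation}
throughout $Q$. Here $H=\exp(Lm^\sigma)$, and $T(u,v)$ is regarded as a polynomial in $w$.
\end{proposition}
\begin{proof}
Use the coordinate $z=20(w-(i,i))$, in which $Q=\Delta_{10}$. The set $Z(u_0,v_0)$ is invariant under $m\Lambda$ and under conjugation. In the $w$-plane it consists of $m^2$ points, one within $C/m$ of each pair of $m$th roots of unity. Let $z_1^0,\dots,z_N^0$ be those lying in $\Delta_{7/2}$. We number them so that the first $N_0\ge cm^2$ lie in $\Delta_{1/4}$.

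Choose arbitrary points $z_j\in z_j^0+\Delta_{m^{-5}}$. Move $z_j^0$ to $z_j$, move the conjugate points of the $w$-plane symmetrically, and leave all other points fixed. In the variable $s$, each point moves by at most $Cm^{-4}$. By Lemma~\ref{L:int}, there is a unique correction of $(u_0,v_0)$ which makes $a$ vanish at the new points, and its norm is at most $Cm^{-3}\le m^{-2}$. By uniqueness and symmetry it is real. Call the corrected pair $(u,v)$. Proposition~\ref{P:family}(iii) shows that the new configuration is $Z(u,v)$.

Suppose that a matrix $M$ satisfying \eqref{E:bounds} exists for every such choice. We claim that $(z_1,\dots,z_N)$ then lies in the set $G$ of Theorem~\ref{T:vol}, with $k=\lceil L'm^\sigma\rceil$ and with $L'\ge2$ depending only on $L$ and $\mu$.

The Taylor polynomial of $M$ of degree $k$ differs from $M$ by at most $2^{-k}H$ on $\Delta_5$. By Lemma~\ref{L:int} we can correct it, using polynomials of degree less than $2m$, so that it agrees with $M$ at every $z_j$. The resulting matrix $\tilde M$ has degree at most $k$ and satisfies
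\[
|\mi\tilde M-\mi M|\le2^{-k}\exp(Cm^\sigma)\quad\text{on }\Delta_5,
\]
where $C$ is independent of $L'$. Put $d(z)=\min_j|z-z_j|$. The difference vanishes at each $z_j$, so Cauchy's estimate gives
\[
|\mi\tilde M-\mi M|(z)\le2^{-k}\exp(Cm^\sigma)\,d(z)\quad\text{on }\Delta_4 .
\]
On the other hand, the remaining points of $Z(u,v)$ lie outside $\Delta_{7/2}$. Hence \eqref{E:bounds} and Proposition~\ref{P:family}(iv) give $|\mi M(z)|\ge cH^{-1}d(z)$ on $\overline\Delta_3$ and in a neighbourhood of each $z_j$. For large $L'$, half of this lower bound holds for $\tilde M$. Thus each $z_j$ is a simple point of $Z(\tilde M)$, and there is no other point in $\overline\Delta_3$. This proves the claim.

The possible choices of $(z_1,\dots,z_N)$ have volume $(\pi m^{-10})^{2N}$, and $N\le m^2$. Theorem~\ref{T:vol} now gives
\[
-20m^2\log m\le Cm^{2\sigma}\log m-cm^{4-3\sigma/2},
\]
with constants independent of $m$. This is false for large $m$, because $4-3\sigma/2>2\sigma\ge2$.
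\end{proof}

\begin{proof}[Proof of Theorem~\ref{T:delay}]
Let $\mathcal B$ be the open ball of radius $\varepsilon_0/2$ in $\Pi^2$. For integers $\nu\ge0$, $L\ge1$ and rational $\sigma\in(1,8/7)$, let $F_{\nu,L,\sigma}$ be the set of $(u,v)\in\mathcal B$ for which \eqref{E:frame}, with $E=E(T(u,v))$, has an entire solution satisfying
\[
\|U(s)\|,\ \|V(s)\|\le\exp\bigl(L(1+|s|)^\sigma\bigr).
\]
This set is closed in $\mathcal B$, by Montel's theorem and the continuity of $T(u,v)$.

Suppose that it has an interior point. Then it has one, $(u_0,v_0)$, with finitely many terms, and this point lies in $\Pi_m^2$ for arbitrarily large $m$. On $Q$ put $s=-m(\log w_1,\log w_2)$, so that $|s|\le Cm$. For every $(u,v)\in\Pi_m^2\cap F_{\nu,L,\sigma}$, Lemma~\ref{L:HB} gives a matrix satisfying \eqref{E:bounds}, with $L$ replaced by a constant independent of $m$. For large $m$ this contradicts Proposition~\ref{P:local}.

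By Baire's theorem, the pairs lying in none of the sets $F_{\nu,L,\sigma}$ form a dense $G_\delta$ subset of $\mathcal B$. For each of them, the plant and the controller \eqref{E:plant} have the required properties. The assertion on coprime factorizations follows from Section~\ref{S:pre}.
\end{proof}

\subsection{Entire Functions of Arbitrary Order}
To reach an arbitrary order, we add rescaled copies of the polynomials $T(u,v)$. The following lemma is an explicit version of the addition of comaximal ideals used for Euler class groups (compare~\cite{AF}). It keeps track of a congruence that we need for convergence.

\begin{lemma}\label{L:add}
Let $T=(a,b,e)$ and $T'=(a',b',e')$ be admissible over a commutative ring, and suppose that $\gamma\cdot a+\gamma'\cdot a'=1$. Then there is an admissible $T''$ such that
\[
\mathcal I(T'')=\mathcal I(T)\cap\mathcal I(T'),\qquad T''\equiv T\pmod{\mathfrak g},
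\]
where $\mathfrak g=(\gamma_1,\gamma_2)$. The entries of $T''$ are fixed polynomials in the entries of $T,T',\gamma,\gamma'$. So are the coefficients expressing the congruence and the inclusions $\mathcal I(T)\mathcal I(T')\subset\mathcal I(T'')\subset\mathcal I(T')$.
\end{lemma}
\begin{proof}
Write $\mathcal I=\mathcal I(T)$ and $\mathcal I'=\mathcal I(T')$. Put
\[
t=\gamma\cdot a,\quad\theta=t^2(3-2t),\quad\alpha=t(3-2t)\gamma,\quad\alpha'=(1-t)(1+2t)\gamma' .
\]
Then $\theta=\alpha\cdot a$ and $1-\theta=\alpha'\cdot a'$. Let $a''=(1-\theta)a+\theta a'$. Regarding vectors as columns, we have $a''=Sa=S'a'$, where
\[
S=I+(a'-a)\alpha^t,\qquad S'=I+(a-a')\alpha'^t .
\]
Put $\phi=(1-e)\det S$ and $\phi'=(1-e')\det S'$. Since $(1-e)\mathcal I\subset(a_1,a_2)$, Cramer's rule shows that $\phi\mathcal I$ is contained in $\mathfrak a:=(a_1'',a_2'')$. Likewise $\phi'\mathcal I'\subset\mathfrak a$. Also $\phi\equiv1$ modulo $\mathcal I$, and $\phi'\equiv1$ modulo $\mathcal I'$.

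Let $e''=1-(1-\theta)\phi-\theta\phi'$. Then $a_1'',a_2'',e''$ lie in $\mathcal I\cap\mathcal I'$, and $(1-e'')(\mathcal I\cap\mathcal I')\subset\mathfrak a$. Hence these three elements generate $\mathcal I\cap\mathcal I'$. Moreover,
\[
e''-e=(1-e)(1-\det S)+\theta(\phi-\phi')\in\mathfrak g\mathcal I
\]
and
\[
e''(1-e'')=(1-\theta)\,b\cdot(\operatorname{adj}S)a''+(1-\theta)\phi(e''-e)+\theta\phi'e'' .
\]
The last two terms lie in $\mathfrak g\mathfrak a$, while $\theta\equiv0$ and $S\equiv I$ modulo $\mathfrak g$. Thus $e''(1-e'')=a''\cdot b''$ with $b''\equiv b$ modulo $\mathfrak g$.

For the last two assertions, apply this argument to the ring generated over $\Z$ by the entries of $T,T',\gamma,\gamma'$, subject only to the three given equations.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{T:order}]
Let $\mathcal T$ be the set of admissible triples over $\C[s_1,s_2]$ for which $a_1\ne0$ and $\mathcal I(T)$ has finitely many zeros. It contains $((1,0),(0,0),0)$. Let $\overline{\mathcal T}$ be its closure in the norm $\sup_s|T(s)|\exp(-\tau|s|^\rho)$, where $\tau$ depends only on $\rho$ and is specified below. This is a complete metric space of admissible entire triples.

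For integers $\nu\ge0$, $L\ge1$ and rational $\sigma\in(1,8/7)$, let $F_{\nu,L,\sigma}$ now be the set of $T\in\overline{\mathcal T}$ for which \eqref{E:frame} has an entire solution bounded by $\exp(L(1+|s|)^{\rho\sigma})$. It is closed by Montel's theorem. We show that every $T\in\mathcal T$ is a limit of elements of $\mathcal T\setminus F_{\nu,L,\sigma}$. Below, $C_T$ may depend on $T$ and $\rho$, but not on $m$.

Let $d=\deg a_1$. Choose $r\in[1,2]$ such that the leading homogeneous part of $a_1$ has no zero with $|s_1|=1$ and $|s_2|=r$. For large $m$ put $R=m^{1/\rho}$, and now relate $s$ and $w$ by
\[
s=(Rw_1,\,rRw_2).
\]
Apply Proposition~\ref{P:local} with $(u_0,v_0)=0$, with $\mu=\nu+1$, and with a sufficiently large constant $L_1=L_1(\nu,L,\rho)$ in place of $L$. Let $T'=T(u,v)$ be the resulting triple of polynomials in $w$. Its degree is at most $6m$, and its coefficient norm is bounded. We identify polynomials in $w$ with elements of level $m$.

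The polynomial $g=w_1^mR^{-d}a_1(Rw_1,rRw_2)$ satisfies $\|g\|\le C_T$, and $|g|\ge1/C_T$ on the unit torus. Fourier inversion on the pairs of $2m$th roots of unity gives $g^*$ with $\pi_2(gg^*)=1$ and $\|g^*\|\le C_Tm$. The map in Lemma~\ref{L:div} therefore has norm at most $C_Tm$. Since $\|a'-a^0\|\le m^{-2}$, a Neumann series gives
\[
g\chi+\gamma'\cdot a'=1,\qquad\deg\chi\le4m,\quad\deg\gamma'\le6m,\quad\|\chi\|+\|\gamma'\|\le C_Tm .
\]
Let $T''$ be given by Lemma~\ref{L:add} with $\gamma=(w_1^mR^{-d}\chi,\,0)$. For large $m$, all the fixed polynomials in that lemma have degree at most $C_0m$ in $w$ and coefficient norm at most $m^{C_T}$. Here $C_0$ is an absolute constant. In particular,
\[
|T''-T|\le m^{C_T}|w_1|^m\max(1,|w_1|,|w_2|)^{C_0m}.
\]
Choose $\tau$ so that $\tau x^\rho\ge\log2+(C_0+1)\log^+x$ for $x\ge\frac12$. Considering $|s|\le R/2$ and $|s|\ge R/2$ separately, we obtain
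\[
|T''(s)-T(s)|\le m^{C_T}2^{-m}\exp(\tau|s|^\rho).
\]
Hence $T''\to T$ as $m\to\infty$. The leading parts of $a_1',a_2'$ are $w_1^{2m},w_2^{2m}$, so $\mathcal I(T')$ and $\mathcal I(T'')$ have finitely many zeros. Thus $T''\in\mathcal T$ for large $m$.

By the Nullstellensatz, $\mathcal I(T)$ contains a nonzero polynomial in $s_1$ alone. For $w\in Q$ we have $R/2\le|s_1|\le|s|\le4R$, so $[T]\ge m^{-C_T}$ on $Q$ for large $m$. The inclusions in Lemma~\ref{L:add} then give
\[
\exp(-C_1m)[T']\le[T'']\le\exp(C_1m)[T']\quad\text{on }Q
\]
for large $m$, with an absolute constant $C_1$. If $T''$ belonged to $F_{\nu,L,\sigma}$, Lemma~\ref{L:HB} would give a matrix satisfying \eqref{E:bounds} for $T'$ with the constant $L_1$. This contradicts the choice of $(u,v)$.

Each $F_{\nu,L,\sigma}$ is therefore nowhere dense. By Baire's theorem, some $T\in\overline{\mathcal T}$ with $|e(0)|<1$ lies in none of these sets. The plant \eqref{E:plant} of this triple proves the theorem.
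\end{proof}

\section{Concluding Remarks}
We have shown that, in two or more variables, a stable closed loop of order $\rho$ does not guarantee coprime factors of any order below $8\rho/7$. This happens already for finite-time delay systems with real summable coefficients and bounded rational delays. Infinitely many delays are essential: a closed loop with finitely many rational delays is defined over a polynomial ring, where the Quillen--Suslin theorem applies. In the family of Proposition~\ref{P:family}, restricted to $\mathcal B$, plants with doubly coprime factorizations are thus dense, while the Baire-generic plant has no coprime factorization on either side.

Our counterexamples are obtained by a category argument, and we have no closed formula for one. We do not claim that the exponent $8/7$ is optimal. We also do not decide whether a plant over $\OO_\rho(\C^n)$ can have a coprime factorization on one side only, which would require a stably free module that is not free.

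\end{document}
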